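# A short proof of the convergence rate of the Stochastic Fast Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Devolder's Stochastic Fast Gradient Method minimizes a composite convex function using a $(\delta,L)$-oracle perturbed by a centered noise of variance at most $\sigma^2$. Its expected error after $k$ iterations is $O\left(\frac{LR^2}{k^2}+\frac{\sigma R}{\sqrt k}+k\delta\right)$, where $R^2$ bounds the prox-function at a solution. We derive this theorem by summing a single chain of six relations, in which no estimate of a function value and no lower model of the objective appears. The scheme (with one misprint in its initialization corrected), the assumptions and the admissible coefficients are the original ones, and the noise term comes out smaller. The same chain gives the rate of the Stochastic Dual Gradient Method. For a light-tailed noise and a bounded feasible set, it also gives the large deviation theorem for the fast method through a single exponential moment.

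**Keywords:** stochastic optimization, fast gradient method, inexact oracle, dual averaging, probability of large deviations.

## 1 Introduction

We study the problem $\min_{x\in Q}\{f(x)+h(x)\}$, where $f$ and $h$ are convex and the first-order information on $f$ is both noisy and biased. For this problem, Devolder [3] adapted a scheme of Nesterov [13] into the Stochastic Fast Gradient Method (SFGM). His main result has three successive forms: a bound valid for each realization of the noise, its expectation, and the rate $O\left(\frac{LR^2}{k^2}+\frac{\sigma R}{\sqrt k}+k\delta\right)$ for explicit coefficients (Theorems 6, 7 and 8 in [3]). The norm is arbitrary, the set $Q$ may be unbounded, and the number of iterations is not fixed in advance.

The proof in [3] builds a random model of the objective and establishes two inequalities for it, one of them by induction. It takes more than twenty displayed relations and carries six sums of errors, two of which cancel at the end. Dvurechensky and Gasnikov [7] extend the theorem to intermediate methods with a proof of the same structure.

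Shorter analyses exist for neighboring schemes that solve one auxiliary problem per iteration instead of two.

- With an exact oracle, the shortest we know in dual averaging form are those of Tseng [16] and of Gasnikov and Nesterov [8, Lemma 2 and Theorem 1]. The latter consists of a base case, an induction step of four inequalities, and a comparison of the model with the objective.
- Stochastic versions are treated by Xiao [17] and by Cohen, Diakonikolas and Orecchia [1], who also maintain a lower model. Dvinskikh et al. [6] handle the noise as an inexactness of the oracle, for a Euclidean mirror descent variant.
- The online learning approach [2, 9, 18] replaces the model by a conversion theorem and a regret bound. It obtains acceleration from the Lipschitz continuity of the gradient, which a $(\delta,L)$-oracle need not have.

Our proof concerns the SFGM itself, with noise, bias and varying coefficients, and is about as long as the exact-oracle proof in [8]. Three parts of the usual argument are removed.

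1. **The function values.** We eliminate them from the oracle inequality before looking at the method. What remains is used once per iteration, at three points that are images under the same homothety. The proofs in [3, 7] use the oracle three times and recombine the results.

2. **The lower model.** We normalize each linearization so that it vanishes at the solution. The second estimate inequality of [3], with its error terms, then becomes an identity, and only one martingale appears.

3. **The base case.** The initialization is the iteration whose homothety has ratio one, so it needs no separate computation.

The individual inequalities are classical, and Remark 3 gives their sources. Our contribution is the short route through them to the full theorem. No outside result on first-order methods or on concentration is used.

Section 2 fixes the assumptions and Section 3 proves the main theorem. Sections 4 and 5 are complements, on the dual gradient method and on large deviations.

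## 2 Smooth convex problem with stochastic oracle

### 2.1 Problem class and oracle

Let $Q$ be a closed convex subset of a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $f,h:Q\to\mathbb R$ be convex, and suppose that $\phi=f+h$ attains its minimum $\phi^*$ at $x^*\in Q$.

The function $f$ has a $(\delta,L)$-oracle in the sense of [4]: for all $x,y\in Q$,

$$0\le f(y)-f_{\delta,L}(x)-\langle g_{\delta,L}(x),y-x\rangle\le \frac L2\|y-x\|^2+\delta .$$

Subtracting the left inequality at a point $w$ from the right inequality at $y$ gives

$$f(y)\le f(w)+\langle g_{\delta,L}(x),y-w\rangle+\frac L2\|y-x\|^2+\delta,\qquad \forall x,y,w\in Q. \tag{2.1}$$

We use the oracle only in this form.

At the search point $x_k$, the method receives a random vector $G_k$ in place of $g_k=g_{\delta,L}(x_k)$. Write $e_k=G_k-g_k$, and let $\mathbb E_k$ be the expectation conditional on the history before $G_k$ is drawn. We assume

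$$\mathbb E_k[e_k]=0,\qquad \mathbb E_k\big[\|e_k\|_*^2\big]\le\sigma^2. \tag{2.2}$$

### 2.2 Setup

The prox-function $d$ is differentiable and strongly convex on $Q$ with parameter 1. Its minimizer is $x_0$, and $d(x_0)=0$. With the Bregman distance $V(x,z)=d(x)-d(z)-\langle\nabla d(z),x-z\rangle$, we have

$$d(x)\ge\tfrac12\|x-x_0\|^2,\qquad V(x,z)\ge\tfrac12\|x-z\|^2. \tag{2.3}$$

As in [3], the auxiliary problems below are assumed to attain their minima. We need one standard property of these minima (see [16]).

**Lemma 1** Let $\beta>0$, let $S-\beta d$ be convex on $Q$, and let $z$ minimize $S$ on $Q$. Then $S(x)\ge S(z)+\beta V(x,z)$ for all $x\in Q$.

*Proof.* The function $C=S-\beta V(\cdot,z)$ is convex, and $C(z)=S(z)$. Put $u_t=z+t(x-z)$. As $t\downarrow0$ we have $V(u_t,z)=o(t)$, so

$$S(z)\le S(u_t)=C(u_t)+o(t)\le S(z)+t\,[C(x)-S(z)]+o(t).$$

Hence $C(x)\ge S(z)$. □

## 3 Stochastic Fast Gradient Method

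### 3.1 Scheme

Take weights $\alpha_k\ge0$ with $\alpha_0>0$, put $A_k=\sum_{i=0}^k\alpha_i$, and take a nondecreasing sequence $\beta_k>L$. Set

$$A_{-1}=0,\qquad \beta_{-1}=\beta_0,\qquad y_{-1}=z_{-1}=x_0,\qquad V_{-1}=d,$$

and write $V_k=V(\cdot,z_k)$ for $k\ge0$. The two conditions of [3] on the weights, namely $\alpha_0\le1$ and the coupling condition, then read

$$\alpha_k^2\beta_k\le A_k\beta_{k-1},\qquad\forall k\ge0. \tag{3.1}$$

Denote by $T_k$ the homothety

$$T_k(x)=\frac{\alpha_kx+A_{k-1}y_{k-1}}{A_k},$$

which maps $Q$ into itself.

**SFGM, iteration $k\ge0$**

1. Obtain $G_k$ at the point $x_k=T_k(z_{k-1})$.
2. $\hat x_k=\arg\min_{x\in Q}\{\beta_{k-1}V_{k-1}(x)+\alpha_k\langle G_k,x\rangle+\alpha_kh(x)\}$.
3. $y_k=T_k(\hat x_k)$.
4. $z_k=\arg\min_{x\in Q}\{\beta_kd(x)+\sum_{i=0}^k\alpha_i\langle G_i,x\rangle+A_kh(x)\}$.

These are the sequences defined by (6.2)–(6.6) in [3]. In particular, $T_0$ is the identity and $y_0=z_0$.

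**Remark 1** Formula (6.2) of [3] is printed with $h$ in place of $\alpha_0h$. This is a misprint: the proof there uses $\alpha_0h$, and Theorem 6 of [3] fails otherwise. For example, take $Q=\mathbb R$, $d(x)=x^2/2$, $f(x)=-4x$, $h(x)=4x+|x|$, $\alpha_0=1/2$ and an exact oracle. The bound at $k=0$ is zero, whereas the printed formula gives $y_0=-1/\beta_0$, which is not optimal.

### 3.2 General convergence rate

**Theorem 1** Under (3.1), for every realization of the noise and all $k\ge0$,

$$A_k(\phi(y_k)-\phi^*)\le\beta_kd(x^*)+\sum_{i=0}^k\varepsilon_i,$$

where

$$\varepsilon_i=A_i\delta+\frac{A_i\|e_i\|_*^2}{2(\beta_i-L)}+\alpha_i\langle e_i,x^*-z_{i-1}\rangle. \tag{3.2}$$

*Proof.* Put $\Delta_k=A_k(\phi(y_k)-\phi^*)$ and

$$p_k(x)=\alpha_k[\langle G_k,x-x^*\rangle+h(x)-h(x^*)],\qquad S_k=\beta_kd+\sum_{i=0}^kp_i .$$

Thus $\hat x_k$ minimizes $p_k+\beta_{k-1}V_{k-1}$, and $z_k$ minimizes $S_k$.

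Apply (2.1) to $(x,y,w)=(T_kz_{k-1},\,T_k\hat x_k,\,T_kx^*)$ and multiply by $A_k$. Then add the two convexity inequalities

$$A_kf(T_kx^*)\le\alpha_kf(x^*)+A_{k-1}f(y_{k-1}),\qquad A_kh(y_k)\le\alpha_kh(\hat x_k)+A_{k-1}h(y_{k-1}).$$

This gives the first line of the chain

$$
\begin{aligned}
\Delta_k-\Delta_{k-1}
&\le\alpha_k[\langle g_k,\hat x_k-x^*\rangle+h(\hat x_k)-h(x^*)]+A_k\big[\tfrac L2\|y_k-x_k\|^2+\delta\big]\\
&\overset{(a)}=p_k(\hat x_k)+\alpha_k\langle e_k,x^*-z_{k-1}\rangle+A_k\big[\langle e_k,x_k-y_k\rangle+\tfrac L2\|y_k-x_k\|^2+\delta\big]\\
&\overset{(b)}\le p_k(\hat x_k)+\tfrac12A_k\beta_k\|y_k-x_k\|^2+\varepsilon_k\\
&\overset{(c)}\le p_k(\hat x_k)+\beta_{k-1}V_{k-1}(\hat x_k)+\varepsilon_k\\
&\overset{(d)}\le p_k(z_k)+\beta_{k-1}V_{k-1}(z_k)+\varepsilon_k\\
&\overset{(e)}\le S_k(z_k)-S_{k-1}(z_{k-1})+\varepsilon_k .
\end{aligned}
$$

The other lines are justified as follows.

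- (a) uses $g_k=G_k-e_k$ and $A_k(y_k-x_k)=\alpha_k(\hat x_k-z_{k-1})$.
- (b) is Young's inequality $\langle e,v\rangle\le\frac{\|e\|_*^2}{2(\beta_k-L)}+\frac{\beta_k-L}2\|v\|^2$.
- (c) uses the same expression of $y_k-x_k$, with (3.1) and (2.3).
- (d) is the definition of $\hat x_k$.
- (e) is Lemma 1 for $S_{k-1}$, followed by $p_k+S_{k-1}\le S_k$. For $k=0$ the lemma is not needed, since $S_{-1}=\beta_{-1}V_{-1}$.

Now sum the chain. We have $\Delta_{-1}=S_{-1}(z_{-1})=0$ and $S_k(z_k)\le S_k(x^*)=\beta_kd(x^*)$, which gives the result. □

**Remark 2** By the definition of $x_i$,

$$\alpha_i(x^*-z_{i-1})=A_{i-1}(y_{i-1}-x_i)+\alpha_i(x^*-x_i).$$

The last terms of (3.2) therefore add up to exactly the two linear sums in Theorem 6 of [3]. So Theorem 1 is that theorem with the coefficient of $\|e_i\|_*^2$ halved.

**Remark 3** For $\delta=0$, (2.1) is the usual three-point descent inequality; see [15]. Comparing $y_k$ with a convex combination of $y_{k-1}$ and $x^*$ is a device found in [16], and the homothety is explicit in [5, 8]. The splitting of the noise in (a) and (b) is that of Lan [10]. Steps (d) and (e) come from Nesterov [13, 14]. Measuring linear losses relative to $x^*$ is the normalization customary in regret analysis [2, 9, 17].

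**Theorem 2** Under (2.2) and (3.1), for all $k\ge0$,

$$\mathbb E[\phi(y_k)-\phi^*]\le\frac1{A_k}\left(\beta_kd(x^*)+\delta\sum_{i=0}^kA_i+\frac{\sigma^2}2\sum_{i=0}^k\frac{A_i}{\beta_i-L}\right).$$

*Proof.* The point $z_{i-1}$ is known before $G_i$ is drawn, so $\mathbb E_i[\varepsilon_i]\le A_i\delta+\frac{A_i\sigma^2}{2(\beta_i-L)}$. Take successive conditional expectations of the right-hand side in Theorem 1. That theorem shows this side to be nonnegative for every $k$, so the operation is valid even if $Q$ is unbounded. □

This contains Theorem 7 of [3].

### 3.3 Choice of the coefficients

We keep the coefficients of [3].

**Theorem 3** Assume (2.2) with $\sigma>0$, and let $R>0$ satisfy $d(x^*)\le R^2$. Choose

$$\alpha_i=\frac{i+1}{2\sqrt2},\qquad\beta_i=L+\frac{b\sigma}R(i+2)^{3/2},\qquad b=\frac1{2^{3/4}\sqrt3},$$

for $i\ge0$. Then for all $k\ge0$,

$$\mathbb E[\phi(y_k)-\phi^*]\le\frac{2^{5/2}LR^2}{(k+1)(k+2)}+\frac{2^{3/4}\sqrt3\,(k+2)^{3/2}\,\sigma R}{(k+1)(k+2)}+\frac{k+3}3\,\delta .$$

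*Proof.* We have $A_k=2^{-5/2}(k+1)(k+2)$ and $\sum_{i=0}^kA_i=\frac{k+3}3A_k$. With $q=\frac{k+2}{k+1}\le2$, condition (3.1) follows from

$$\frac{\alpha_k^2}{A_k}\cdot\frac{\beta_k}{\beta_{k-1}}\le\frac1{\sqrt2\,q}\cdot q^{3/2}\le1 .$$

Moreover,

$$\sum_{i=0}^k\frac{i+1}{\sqrt{i+2}}\le\sum_{i=0}^k\sqrt{i+1}\le\frac23(k+2)^{3/2}.$$

The terms of Theorem 2 that contain $\sigma$ thus total at most

$$\left(2^{5/2}b+\frac1{3b}\right)\frac{(k+2)^{3/2}\,\sigma R}{(k+1)(k+2)},$$

and the factor in parentheses equals $2^{3/4}\sqrt3$. □

The first and third terms are those of Theorem 8 in [3]. The middle term there has $\frac{2^{11/4}}{\sqrt3}(k+3)^{3/2}$ in place of $2^{3/4}\sqrt3\,(k+2)^{3/2}$, so it is more than $4/3$ times ours. This completes the proof of the main theorem in its three forms.

**Remark 4** If $\sigma=0$, then $e_k=0$ almost surely and (b) requires only $\beta_k\ge L$. The three theorems then hold for $\beta_k=L>0$, with the noise terms deleted.

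## 4 Stochastic Dual Gradient Method

### 4.1 Scheme

The Stochastic Dual Gradient Method (SDGM) of [3] replaces (3.1) by

$$\alpha_k\beta_k\le\beta_{k-1},\qquad\forall k\ge0. \tag{4.1}$$

It defines $z_k$ as before and obtains $G_k$ at $x_k=z_{k-1}$. Its output is $y_k=\frac1{A_k}\sum_{i=0}^k\alpha_iw_i$, where $w_0=z_0$ and

$$w_k=\arg\min_{x\in Q}\{\beta_kV_{k-1}(x)+\langle G_k,x\rangle+h(x)\},\qquad k\ge1.$$

### 4.2 Convergence rate

It suffices to omit the homothety from the chain.

**Theorem 4** Let $\varepsilon_i'$ be given by (3.2) with $A_i$ replaced by $\alpha_i$. Under (4.1), the SDGM satisfies, for all $k\ge0$,

$$A_k(\phi(y_k)-\phi^*)\le\beta_kd(x^*)+\sum_{i=0}^k\varepsilon_i'.$$

Suppose also that (2.2) holds, that $\sigma$ and $R$ are as in Theorem 3, and that $\alpha_i=\frac1{\sqrt2}$ and $\beta_i=L+\frac{\sigma}{2^{1/4}R}\sqrt{i+1}$. Then

$$\mathbb E[\phi(y_k)-\phi^*]\le\frac{\sqrt2LR^2}{k+1}+\frac{2^{5/4}\sigma R}{\sqrt{k+1}}+\delta .$$

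*Proof.* Apply (2.1) to $(x,y,w)=(z_{k-1},w_k,x^*)$, split the noise as in (a) and (b), and use (2.3). This gives

$$\alpha_k(\phi(w_k)-\phi^*)\le p_k(w_k)+\alpha_k\beta_kV_{k-1}(w_k)+\varepsilon_k'.$$

By the definition of $w_k$, the right-hand side does not decrease when $w_k$ is replaced by $z_k$. By (4.1) and step (e), it is then at most $S_k(z_k)-S_{k-1}(z_{k-1})+\varepsilon_k'$. Summing and using the convexity of $\phi$ proves the first claim.

The stated coefficients satisfy (4.1) because $\beta_k\le\sqrt2\,\beta_{k-1}$. The second claim follows by taking expectations as in Theorem 2 and using $\sum_{i=0}^k(i+1)^{-1/2}\le2\sqrt{k+1}$. □

**Remark 5** The second bound is Theorem 5 of [3]. The computation there omits the factor 2 in the last sum. The factor $1/2$ gained in (3.2) compensates for it, so the published constant is correct.

## 5 Probability of large deviation

We return to the SFGM. As in Section 7 of [3], assume that $Q$ has finite diameter $D$ and that, for some $\sigma>0$,

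$$\mathbb E_k[e_k]=0,\qquad\mathbb E_k\big[\exp(\|e_k\|_*^2/\sigma^2)\big]\le\exp(1). \tag{5.1}$$

Independence is not required.

The proofs in [3, 7] bound three random sums separately, using two concentration lemmas. We treat the linear and quadratic parts of $\varepsilon_i$ together, as Liu et al. [12] do for mirror descent. The next proof adapts the two-case argument of [11].

**Lemma 2** Let $s\ge0$ and $0\le a\le\frac12$. Let $X$ and $\eta\ge0$ be random variables with $\mathbb E[X]=0$, $|X|\le s\eta$ and $\mathbb E[\exp(\eta^2)]\le\exp(1)$. Then

$$\mathbb E[\exp(X+a\eta^2)]\le\exp(s^2+2a).$$

*Proof.* By Jensen's inequality, $\mathbb E[\exp(\theta\eta^2)]\le\exp(\theta)$ for $0\le\theta\le1$.

If $s^2+2a\ge1$, use $X\le\frac12(s^2+\eta^2)$. The expectation is at most $\exp\left(\frac{s^2}2+\frac12+a\right)\le\exp(s^2+2a)$.

If $s^2+2a<1$, use

$$\exp(t+q)\le t+\exp(t^2+2q),\qquad t\in\mathbb R,\ q\ge0. \tag{5.2}$$

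With $t=X$ and $q=a\eta^2$, the expectation is at most $\mathbb E[\exp((s^2+2a)\eta^2)]\le\exp(s^2+2a)$.

It remains to check (5.2). For $q=0$, it follows from $\exp(t)\le1+t+t^2$ when $t\le1$, and from $t\le t^2$ when $t\ge1$. The right-hand side has the larger derivative in $q$, because $t-t^2\le\frac14<\ln2$. □

**Theorem 5** Assume (3.1), (5.1) and that $Q$ has diameter $D<\infty$. Fix $k\ge0$ and put

$$c_i=\frac{\sigma^2A_i}{\beta_i-L},\qquad c=\max_{0\le i\le k}c_i,\qquad B=\sigma D\Big(\sum_{i=0}^k\alpha_i^2\Big)^{1/2}.$$

Then for all $\Omega\ge0$,

$$\mathrm{Prob}\left(A_k(\phi(y_k)-\phi^*)\ge\beta_kd(x^*)+\delta\sum_{i=0}^kA_i+\sum_{i=0}^kc_i+\Omega c+2B\sqrt\Omega\right)\le\exp(-\Omega).$$

*Proof.* We may assume $\Omega>0$. Let $Z=\sum_{i=0}^k(\varepsilon_i-A_i\delta-c_i)$ and $0<\lambda\le1/c$. For $i=k,\dots,0$, apply Lemma 2 under $\mathbb E_i$ with

$$X=\lambda\alpha_i\langle e_i,x^*-z_{i-1}\rangle,\qquad\eta=\|e_i\|_*/\sigma,\qquad s=\lambda\alpha_i\sigma D,\qquad a=\lambda c_i/2 .$$

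This gives $\mathbb E[\exp(\lambda Z)]\le\exp(\lambda^2B^2)$. By Markov's inequality,

$$\mathrm{Prob}(Z\ge\lambda B^2+\Omega/\lambda)\le\exp(-\Omega).$$

For $1/\lambda=c+B/\sqrt\Omega$, we have $\lambda B^2+\Omega/\lambda\le\Omega c+2B\sqrt\Omega$. Theorem 1 concludes the proof. □

**Remark 6** Theorem 10 of [3] follows. It has $\Omega\sum_ic_i+2B\sqrt{3\Omega}$ in place of $\Omega c+2B\sqrt\Omega$, and probability $3\exp(-\Omega)$. With the coefficients of Theorem 3, the $c_i$ increase, so $c/A_k=\frac{\sigma R}{b(k+2)^{3/2}}$. The part of the deviation that is linear in $\Omega$ thus decays like $k^{-3/2}$, against $k^{-1/2}$ in [3].
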